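# Ignoring Competition in Learning to Rank under Multinomial Logit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Under multinomial logit (MNL) choice, the items on a page compete for a single click. Algorithms designed for this model correct for the competition. A simpler practice ignores it, and ranks items by position-adjusted click-through rate plus a confidence bonus. We ask what this practice costs. Consider $J$ items, $K$ slots and $T$ rounds, and let $\rho$ be the click probability of the best list. When every list may be displayed, we show that such an algorithm has regret $O(\sqrt{JT\log(JT)})$ times a factor which, for each fixed $\rho<1$, is polylogarithmic in $K$. It is therefore minimax optimal up to logarithms, although its model is wrong. When the lists are constrained, there is a threshold at $\rho=1/2$. Regret is $\tilde O(\sqrt{JT})$ below it and $\tilde O(J^{1-\rho}T^{\rho})$ above it, and the exponent $\rho$ is sharp if the constraints may vary in time. Even a fixed constraint can make regret nearly linear. The analysis rests on the fact that the bias of an item's estimate is proportional to an average of the algorithm's own past regret.

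## 1. Introduction

In online learning to rank, a decision-maker repeatedly arranges items in slots and learns from the resulting clicks. Grant and Leslie (2020) formulated this problem for users who make one MNL choice from the whole page. Their Epoch-UCB algorithm repeats each list until a user declines to click. This makes an item's estimate unbiased whatever is displayed beside it.

Their experiments contain a result that their theory does not cover. One baseline is PBUCB, the algorithm of Lagrée et al. (2016) for the position-based model, in which items do not compete. Grant and Leslie note that its inference is inconsistent with MNL data. Nevertheless, PBUCB and Epoch-UCB are generally the best performers on all three of their test problems.

It is not evident that this should persist on other problems. An item looks better when its neighbours are weak, and the algorithm chooses the neighbours, so a poor list can generate evidence in its own favour. We determine when this feedback is harmless.

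### 1.1 Problem Definition

There are $J$ items with unknown attractiveness parameters $\alpha_j\in(0,1]$, and $K\le J$ slots with known position biases $1\ge\lambda_1\ge\dots\ge\lambda_K>0$. A list $\mathbf a$ places a distinct item in each slot. The *exposure* $x_j(\mathbf a)$ equals $\lambda_k$ if item $j$ occupies slot $k$, and zero if it is not shown. Put
$$W(\mathbf a)=\sum_j x_j(\mathbf a)\alpha_j,\qquad p(\mathbf a)=\frac1{1+W(\mathbf a)}.$$
A user clicks item $j$ with probability $x_j(\mathbf a)\alpha_jp(\mathbf a)$, and clicks nothing with probability $p(\mathbf a)$.

We consider two settings.

- In the *unconstrained* setting, which is that of Grant and Leslie, every list is allowed and $\mathbf a^*$ maximises $W(\mathbf a)$.
- In the *constrained* setting, the list $\mathbf a_t$ in round $t$ must belong to a set $\mathcal A_t$. The sets are fixed in advance, and one list $\mathbf a^*$ belongs to and is optimal in all of them. A constant set $\mathcal A_t=\mathcal A$ is a special case.

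Throughout, we write
$$W=W(\mathbf a^*),\qquad \kappa=1+W,\qquad p^*=1/\kappa,\qquad \rho=W/\kappa .$$
The regret in round $t$ is $\Delta_t=p(\mathbf a_t)-p^*\ge0$. For a horizon $T\ge2$, let $R=\sum_{t\le T}\Delta_t$ and $Reg(T)=\mathbb E R$.

### 1.2 On Approaches to the Problem

An *index policy* assigns each item a score $U_{tj}\in[0,\infty]$ in round $t$. It displays an allowed list maximising $\sum_jx_j(\mathbf a)U_{tj}$, with $0\cdot\infty=0$ and arbitrary tie-breaking. We study scores built from an item's own clicks and exposure alone.

The usual analysis shows that scores are optimistic and bounds regret by a sum of confidence widths. Here the scores also carry a bias, which can be much larger than those widths. Our main task is to control how this bias accumulates.

### 1.3 Key Contributions

First, we prove that ignoring competition is nearly free in the unconstrained setting. Unmodified PBUCB has $\tilde O(\sqrt T)$ gap-free regret and logarithmic gap-dependent regret. A variance-aware version is minimax optimal up to logarithms whenever $\rho$ is bounded away from one.

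Second, we show that the worst-case regret exponent under constraints is $\max(1/2,\rho)$. We also give fixed constraints under which the exponent of the variance-aware version is arbitrarily close to one.

Third, our upper bounds follow from two inequalities that hold on every sample path of every index policy. They can be applied to other confidence bonuses without further analysis of the bias.

### 1.4 Related Work

Epoch-based estimation is due to Agrawal et al. (2019). With position biases, Grant and Leslie (2020) give the bound in Table 1. Chen et al. (2026) obtain $\tilde O(\sqrt{JT})$ regret without epochs, using a pairwise likelihood. All three works use the logit model to remove the effect of competition. Chen and Wang (2018) prove an $\Omega(\sqrt{JT})$ lower bound for equal biases and $T\ge J\ge4K$, using problems with $\rho\le3/5$.

TopRank (Lattimore et al., 2018) does not use the logit model, and needs only the order of the position biases. Its guarantee covers MNL choice at a polynomial cost in $K$. We know of no earlier guarantee for PBUCB under MNL choice.

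| | Algorithm | Uses the logit model | Regret |
|---|---|---|---|
| Grant and Leslie (2020) | Epoch-UCB | yes | $\tilde O(\sqrt{JT\lambda_1/\lambda_K})$ |
| Chen et al. (2026) | P2MLE-UCB | yes | $\tilde O(\sqrt{JT})$ |
| Lattimore et al. (2018) | TopRank | no | $\tilde O(\sqrt{K^3JT})$ |
| **This paper** | PBUCB | no | $\tilde O(\sqrt{JKT/\lambda_K})$ |
| **This paper** | PBUCB-V | no | $\tilde O(\sqrt{JT})$ |

*Table 1: Guarantees in the unconstrained setting. The last two rows take $\rho$ bounded away from one.*

The closest general theory concerns *gap-adjusted misspecification*, where a linear reward model errs by at most a fixed multiple of each action's suboptimality. In dimension $d$, Liu et al. (2025) need this multiple to be $O(1/(d\sqrt{\log T}))$ for LinUCB and $O(1/\sqrt d)$ for elimination; see also Liu et al. (2024). Bounding the model error by the regret itself is an idea from that literature. In our problem, which has item-level feedback, the multiple can be close to $W$ and so may far exceed one.

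Banerjee and Gopalan (2023) identify misspecified problems on which the fitted model selects the best action under every sampling distribution. We assume no such property. In revenue management, Cooper et al. (2006) show that ignoring customer choice can reinforce bad decisions, while Besbes and Zeevi (2015) show that a wrong demand model can suffice for pricing.

## 2. Inference

Write $x_{tj}=x_j(\mathbf a_t)$, $w_{tj}=x_{tj}\alpha_j$ and $W_t=\sum_jw_{tj}\le W$. Let $Y_{tj}$ be the number of clicks on item $j$ in rounds $1,\dots,t$, and let $\Lambda_{tj}=\sum_{s\le t}x_{sj}$. The position-adjusted click-through rate is $Y_{tj}/\Lambda_{tj}$.

The natural target of this estimator is $\theta_j=\alpha_jp^*$. Define
$$\bar\Delta_{tj}=\frac{1}{\Lambda_{tj}}\sum_{s\le t}x_{sj}\Delta_s,\qquad \bar\theta_{tj}=\theta_j+\alpha_j\bar\Delta_{tj},\tag{1}$$
with $\bar\Delta_{tj}=0$ if $\Lambda_{tj}=0$. Since $p(\mathbf a_s)=p^*+\Delta_s$, the process $Y_{tj}-\Lambda_{tj}\bar\theta_{tj}$ is a martingale.

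The bias $\alpha_j\bar\Delta_{tj}$ is never negative, so competition cannot destroy optimism. It does, however, turn past regret into present overestimation. Present regret satisfies
$$(1+W_t)\Delta_t=p^*(W-W_t)=\sum_j\big(x_j(\mathbf a^*)-x_{tj}\big)\theta_j<1.\tag{2}$$

An informal calculation suggests what to expect. If $\Delta_t$ decays like $t^{\gamma-1}$, its running average is about $\Delta_t/\gamma$. Bias then inflates the displayed list by about $W\Delta_t/\gamma$. This covers the deficit in (2) exactly when $\gamma\le\rho$.

## 3. Bias Accumulation Results

We separate a score's excess over $\theta_j$ into bias and width by setting
$$v_{tj}=\max_{t\le s\le T}\bar\Delta_{sj},\qquad b_{tj}=(U_{tj}-\theta_j-\alpha_jv_{tj})_+ .$$
Let $B_t=\min\{1,\sum_jx_{tj}b_{tj}\}$ if $U_{tj}\ge\theta_j$ for every $j$, and let $B_t=1$ otherwise. Let $D$ be the smallest number in $[1,T]$ such that
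$$\sum_{t\in S}B_t\le\sqrt{D|S|}\quad\text{for every set of rounds }S.\tag{3}$$
Without bias, the usual analysis would give regret at most $\sqrt{DT}$. The following theorems bound the further cost of bias. They hold on every sample path and are proved in Appendix A.

### 3.1 Results Relevant to the Constrained Setting

**Theorem 1.** *In either setting, every index policy satisfies*
$$R\le\begin{cases}3\sqrt{DT}/(1-2\rho),&\rho<1/2,\\[2pt] 13(1+\log T)^2D^{1-\rho}T^{\rho},&\rho\ge1/2.\end{cases}$$

The proof uses the maximal inequality of Hardy and Littlewood (1930) to obtain a differential inequality for the total bias above a given level.

### 3.2 Results Relevant to the Unconstrained Setting

Let $\Delta_{\min}$ be the smallest positive value of $p(\mathbf a)-p^*$.

**Theorem 2.** *There is an absolute constant $C$ such that, with*
$$\Gamma=(2\kappa\log 3K)^{C\kappa^3\log2\kappa},$$
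*every index policy in the unconstrained setting satisfies*
$$R\le\min\big\{2\sqrt{\Gamma DT},\ 4\Gamma D/\Delta_{\min}\big\}.$$

To see why sorting helps, consider an item that is promoted too far. If it always causes an error of the same size, it uses up more bias than its errors create. Amplification requires errors of many sizes. We show that, at most scales, the scores can be rounded monotonically so that each item has only one relevant error size. The remaining scales have logarithmic measure $O_\rho(\log\log 3K)$.

## 4. Decision-making Algorithms

Let $Y$, $\Lambda$ and $N$ denote an item's clicks, exposure and number of displays before round $t$. We consider two index policies.

**Algorithm 1 (PBUCB; Lagrée et al., 2016).** For a fixed $\epsilon>0$, use
$$U_{tj}=\frac Y\Lambda+\frac1\Lambda\sqrt{\frac{(1+\epsilon)N\log t}{2}},$$
with $U_{tj}=\infty$ if $\Lambda=0$.

**Algorithm 2 (PBUCB-V).** With $L=3\log(2JT)$, use
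$$U_{tj}=\min\Big\{1,\ \frac{(\sqrt Y+4\sqrt L)^2}{\Lambda}\Big\},$$
with $U_{tj}=1$ if $\Lambda=0$.

Algorithm 2 gives the same estimator a standard variance-aware bonus; see Vial et al. (2022) for the value of such bonuses in ranking. Neither algorithm knows $\rho$. Implied constants for PBUCB may depend on $\epsilon$.

**Lemma 3.** *In either setting $\mathbb ED=O(\bar D)$, where*
$$\bar D=\frac{JK\log T}{\lambda_K}\ \text{ for PBUCB},\qquad \bar D=(\kappa+\log K)J\log(JT)\ \text{ for PBUCB-V}.$$

The proof is in Appendix B.

## 5. Regret Bounds

The upper bounds follow from Theorems 1 and 2, Lemma 3 and Jensen's inequality.

**Proposition 4.** *In the unconstrained setting, both algorithms satisfy*
$$Reg(T)=O\Big(\min\big\{\sqrt{\Gamma\bar DT},\ \Gamma\bar D/\Delta_{\min}\big\}\Big).$$
*In particular, for each $\rho_0<1$ there is a constant $c$ such that, on every problem with $\rho\le\rho_0$, PBUCB-V satisfies*
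$$Reg(T)\le c(\log3K)^c\sqrt{JT\log(JT)}.$$

Since $\kappa\le K+1$, PBUCB-V also has regret $O_K(\sqrt{JT\log(JT)})$ with no assumption on $\rho$.

**Proposition 5.** *In either setting, both algorithms satisfy*
$$Reg(T)=\begin{cases}O\big(\sqrt{\bar DT}/(1-2\rho)\big),&\rho<1/2,\\[2pt] O\big(\bar D^{1-\rho}T^\rho\log^2T\big),&\rho\ge1/2.\end{cases}$$

The three test problems of Grant and Leslie have $\rho\approx0.32$, $0.26$ and $0.80$. Proposition 5 gives square-root regret for the first two, and Proposition 4 covers all three.

The next two results, proved in Appendix C, show that the deterioration under constraints is real. Their implied constants depend only on the fixed parameters.

**Proposition 6.** *Fix $1/2<\gamma<\rho<1$. For all large $T$ there is a constrained problem with optimal click probability $\rho$, $K=O(1)$ and $J=O(\log T)$, on which both algorithms have $Reg(T)=\Omega(T^\gamma)$.*

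**Proposition 7.** *Fix $0<\nu<1/2$. For all large $T$ there is a problem with $K=O(1)$, $J=O(\log T)$ and a constant set of $O(\log T)$ allowed lists, on which PBUCB-V has $Reg(T)=\Omega(T^{1-\nu})$.*

In Proposition 7, treating each list as a separate bandit arm gives $\tilde O(\sqrt T)$ regret. The failure therefore comes from pooling an item's clicks across lists without correcting for competition.

## 6. Conclusion

For click maximisation over all rankings, with click probability bounded away from one, correcting for MNL competition improves worst-case regret by at most logarithmic factors. Under constraints the same is true when the best list is clicked at most half the time, and it can fail otherwise.

Two questions remain. The exponent in $\Gamma$ is large, and we do not know whether any dependence on $\rho$ is necessary in the unconstrained setting. Also, Proposition 6 uses time-varying constraints, so the exact exponent for constant constraints at a given $\rho>1/2$ is open.

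## References

- S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
- D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- O. Besbes and A. Zeevi. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science*, 2015.
- X. Chen, S. Dai, J. Lyu and Y. Zhou. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.
- X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
- W. Cooper, T. Homem-de-Mello and A. Kleywegt. Models of the spiral-down effect in revenue management. *Operations Research*, 2006.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
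- J. Grant and D. Leslie. Learning to rank under multinomial logit choice. arXiv:2009.03207, 2020.
- G. Hardy and J. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 1930.
- P. Lagrée, C. Vernade and O. Cappé. Multiple-play bandits in the position-based model. *NeurIPS*, 2016.
- T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- C. Liu, D. Qiao, M. Yin, I. Bogunovic and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.
- D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. arXiv:2203.12577, 2022.

## Appendix A. Proof of Bias Accumulation Results

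For $c>0$ define
$$m_t(c)=\sum_jw_{tj}\mathbb I\{v_{tj}\ge c\},\qquad V_t(c)=\sum_jw_{tj}(v_{tj}-c)_+,\qquad M(c)=\sum_t(\Delta_t-c)_+ .$$
Let $m=\sum_tm_t$ and $V=\sum_tV_t$. The function $V$ is piecewise linear, vanishes for $c\ge1$, and satisfies $V'=-m$ almost everywhere. Applying (3) to $S=\{t:B_t>z\}$ gives
$$\sum_t(B_t-z)_+\le D/z\qquad(z>0).\tag{4}$$

We use the maximal inequality in the following form.

**Lemma 8.** *For every item $j$ and all $0<\delta\le c$,*
$$\sum_tw_{tj}\mathbb I\{v_{tj}\ge c\}(\Delta_t-c)\ge0,\tag{5}$$
$$(c-\delta)\sum_tw_{tj}\mathbb I\{v_{tj}\ge c\}\le\sum_tw_{tj}(\Delta_t-\delta)_+ .\tag{6}$$

*Proof.* If nonempty, the set $\{t:v_{tj}\ge c\}$ is $\{1,\dots,\tau\}$, where $\tau$ is the last round with $\bar\Delta_{\tau j}\ge c$. The sum in (5) then equals $\alpha_j\Lambda_{\tau j}(\bar\Delta_{\tau j}-c)\ge0$. Substituting $\Delta_t-c\le(\Delta_t-\delta)_+-(c-\delta)$ gives (6). $\square$

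### A.1 Proof of Theorem 1

If $B_t<1$, the scores are optimistic, so $\sum_jx_j(\mathbf a^*)\theta_j\le\sum_jx_{tj}U_{tj}$. By (2),
$$(1+W_t)\Delta_t\le\sum_jw_{tj}v_{tj}+B_t .$$
This also holds when $B_t=1$, as the left side is below one. Hence
$$(1+W_t)(\Delta_t-c)\le V_t(c)+B_t-c.\tag{7}$$
Taking positive parts and using (4), we obtain
$$M(c)\le V(c)+D/c,\qquad R\le cT+M(c).\tag{8}$$

Fix $q>W$ and put $\zeta=1-W/q$, so that $B_t-c\le(B_t-\zeta c)_+-Wc/q$. Multiply (7) by $m_t(c)/(1+W_t)$, which lies between $m_t(c)/\kappa$ and $W/\kappa$. This gives
$$m_t(c)(\Delta_t-c)\le\frac W\kappa\Big[V_t(c)+(B_t-\zeta c)_+-\frac{c\,m_t(c)}q\Big].$$
By (5), the left side has a nonnegative sum over $t$. Therefore
$$c\,m(c)\le q\Big(V(c)+\frac D{\zeta c}\Big).\tag{9}$$
Thus $-(c^qV)'\le(qD/\zeta)c^{q-2}$ almost everywhere, and for $c\le1$,
$$V(c)\le\frac{qD}{\zeta}\,c^{-q}\int_c^1s^{q-2}\,ds.\tag{10}$$

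If $\rho<1/2$, take $q=\kappa/2\in(W,1)$. Then $\zeta=(1-q)/q=1-2\rho$, and (10) gives $V(c)\le D/(\zeta^2c)$ for all $c>0$. Optimising (8) over $c$ yields $R\le2\sqrt{2DT}/\zeta$.

If $\rho\ge1/2$, put $\ell=1+\log T$, and take $q=W(1+1/\ell)>1$ and $c=(D/T)^{1/\kappa}$. The integral in (10) is at most $\log(1/c)\le\ell/\kappa$. Also $q\le2\kappa$, $1/\zeta\le2\ell$ and $c^{-q}\le ec^{-W}$. Hence $V(c)\le4e\ell^2Dc^{-W}$. Finally,
$$D/c\le Dc^{-W}=cT=D^{1-\rho}T^\rho,$$
so (8) gives the second bound. $\square$

### A.2 Counting the Difficult Scales

For the rest of this appendix the setting is unconstrained. Label the items so that $\alpha_1\ge\dots\ge\alpha_J$, and put $\lambda_k=0$ for $K<k\le J$. We may take $x_j(\mathbf a^*)=\lambda_j$. Set
$$\eta=\frac1{500\kappa^2}.$$

We divide the ranks $1,\dots,J$ into consecutive *bands*. The last, *light* band consists of the ranks with $\lambda_k\le\eta\lambda_1/K$, and may be empty. The other ranks are grouped by the value of $\lfloor\eta^{-1}\log(\lambda_1/\lambda_k)\rfloor$. A *boundary* is the last rank of a band other than the light one. The number $n$ of boundaries satisfies
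$$1\le n\le1+\eta^{-1}\log(K/\eta).$$

Let $y(s)=p^*\log s$ and $y_j=y(\theta_j)$. Give item $j$ the mass $\mu_j=\lambda_j\alpha_j/W$, so that the masses sum to one. Write $\mu(j,s)$ for the total mass of the items $i$ with $|y_i-y_j|\le s$.

At scale $H>0$, call item $j$ *concentrated* if $\mu(j,\eta H)>\frac12\mu(j,3H)$. Call it *bad* if it is not concentrated and $|y_j-y_i|\le3H$ for some boundary $i$. Let $\beta(H)$ be the total mass of the bad items.

**Lemma 9.** $\displaystyle\int_0^\infty\beta(H)\,\frac{dH}H\le\log(3/\eta)\log_2(4en)$.

*Proof.* Fix $j$ with $\mu_j>0$. Let $\pi_j$ be the minimum, over boundaries $i$, of the mass of the ranks between $j$ and $i$ inclusive. The function
$$G(s)=\log_2\max\{\mu(j,s),\pi_j/2\}$$
is nondecreasing, with total increase at most $\log_2(2/\pi_j)$.

If $j$ is bad at scale $H$, then $\mu(j,3H)\ge\pi_j$ and $\mu(j,3H)\ge2\mu(j,\eta H)$. So $G(3H)-G(\eta H)\ge1$. It follows that
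$$\int_0^\infty\mathbb I\{j\text{ is bad}\}\frac{dH}H\le\int_0^\infty\big(G(3H)-G(\eta H)\big)\frac{dH}H\le\log(3/\eta)\log_2(2/\pi_j).$$

Considering each side of each boundary separately shows that the items with $\pi_j\le z$ have total mass at most $2nz$. Hence
$$\sum_j\mu_j\log(1/\pi_j)\le\int_0^\infty\min\{1,2ne^{-u}\}\,du=\log(2en).$$
Averaging over $j$ with weights $\mu_j$ completes the proof. $\square$

### A.3 Contraction at the Remaining Scales

**Lemma 10.** *Suppose $\beta(H)\le\eta$, and let $\delta=H/(32\kappa)$. Then*
$$M(\delta)\le2V(H/2)+\frac{2D}{\eta^2\delta}.$$

*Proof.* Put $h=\eta H$.

**Step 1: a monotone rounding.** Let $j$ and $j'$ be concentrated, with $|y_j-y_{j'}|\le2H$. The interval of radius $h$ about either point lies in the interval of radius $3H$ about the other. If the two small intervals were disjoint, each would have strictly more mass than the other. So $|y_j-y_{j'}|\le2h$.

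The concentrated items therefore form clusters of diameter at most $2h$, separated by more than $2H$. Take the lowest point of each cluster, and extend these points to a grid on the real line with all gaps in $(H,2H]$. Call a cell $[z,z')$ of the grid *active* if it meets $[y_i,y_i+H]$ for some boundary $i$.

Define $f(s)=y^{-1}(z)$ if $y(s)$ lies in an active cell $[z,z')$, and $f(s)=s$ otherwise. Then $f$ is nondecreasing and $f(s)\le s$. Moreover,
$$\theta_j-f(\theta_j)\le\theta_j\log\frac{\theta_j}{f(\theta_j)}=\alpha_j\big(y_j-y(f(\theta_j))\big).$$
The last bracket is zero outside active cells, and at most $2h$ for concentrated items. Any other item is bad, and its bracket is at most $2H$. Thus
$$\sum_j\lambda_j\big(\theta_j-f(\theta_j)\big)\le W\big(2h+2H\beta(H)\big)\le4W\eta H.\tag{11}$$

**Step 2: a single round.** Fix a round with $B_t<1$, and drop $t$ from item-level quantities. All scores are optimistic and finite. Since the list maximises $\sum_jx_jU_j$, the items can be given ranks $k(j)$, in nonincreasing order of score, with $x_j=\lambda_{k(j)}$. Optimism gives $U_j\ge\theta_{k(j)}$.

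As $f$ is nondecreasing, the rearrangement inequality gives $\sum_j(x_j-\lambda_j)f(U_j)\ge0$. Adding this to (2),
$$(1+W_t)\Delta_t\le\sum_j(x_j-\lambda_j)\big(f(U_j)-\theta_j\big)\le\sum_je_j+4W\eta H,$$
where $e_j=(x_j-\lambda_j)_+(f(U_j)-\theta_j)_+$. For the second inequality, a term with both factors negative is at most $\lambda_j(\theta_j-f(\theta_j))$, and (11) applies.

Put $u_j=(U_j-\theta_j)/\alpha_j$, so that $u_j\le v_j+b_j/\alpha_j$ and $e_j\le w_ju_j$. An item with $e_j>0$ is displayed and has $k(j)<j$. There are three cases.

*(i) $u_j>H$.* Then $u_j\le2(u_j-H/2)$, so
$$e_j\le2w_j(v_j-H/2)_++2x_jb_j .$$

*(ii) $u_j\le H$, with $k(j)$ and $j$ in the same band.* In the light band, $w_j\le\eta\lambda_1\alpha_1/K\le\eta W/K$, so $e_j\le\eta WH/K$. In any other band, $x_j-\lambda_j\le\eta x_j$, so $e_j\le\eta w_jH$. These items contribute at most $2W\eta H$ in total.

*(iii) $u_j\le H$, with $k(j)$ and $j$ in different bands.* There is a boundary $i$ with $k(j)\le i<j$, and hence $\theta_j\le\theta_i\le U_j$. Also
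$$y(U_j)-y_j=p^*\log(1+u_j/p^*)\le H .$$
So $y(U_j)\in[y_i,y_i+H]$, and its cell is active. Since $e_j>0$, the point $y(f(U_j))$ must be the unique grid point in $(y_j,y_j+H]$.

Consequently $f(U_j)-\theta_j=\alpha_jg_j$, where $g_j$ is determined by that grid point and *does not depend on the round*. Set $g_j=0$ for items with no such grid point, and put $c_j=g_j-h$.

If $v_j\ge c_j$, we use $e_j\le w_jg_j$. Otherwise $b_j/\alpha_j\ge g_j-v_j>h$, and so $e_j\le w_jH\le x_jb_j/\eta$. In both cases
$$e_j\le w_j(h+\delta)+w_j(c_j-\delta)_+\mathbb I\{v_j\ge c_j\}+x_jb_j/\eta .$$

Write $Z_t=\sum_jw_{tj}(c_j-\delta)_+\mathbb I\{v_{tj}\ge c_j\}$. Combining the three cases,
$$(1+W_t)\Delta_t\le W_t\delta+Z_t+2V_t(H/2)+B_t/\eta+7W\eta H .$$
By (2), this also holds when $B_t=1$.

**Step 3: summing over rounds.** The choice of $\eta$ gives $7W\eta H\le\delta/2$. Therefore
$$(1+W_t)(\Delta_t-\delta)_+\le Z_t+2V_t(H/2)+\eta^{-1}(B_t-\eta\delta/2)_+ .$$
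Applying (6) at level $c_j$ to each item with $c_j>\delta$ yields
$$\sum_tZ_t\le\sum_tW_t(\Delta_t-\delta)_+ .$$
This cancels the terms involving $W_t$ on the left, leaving $M(\delta)$. An application of (4) finishes the proof. $\square$

### A.4 Proof of Theorem 2

Define
$$F(c)=cV(c),\qquad E=\frac{16\kappa D}{\eta^2},\qquad \Phi(c)=\max\Big\{E,\ \sup_{s\ge c}F(s)\Big\}.$$
Then $-cF'(c)=c^2m(c)-F(c)$ almost everywhere. Call $c$ *good* if $\beta(16\kappa c)\le\eta$.

Summing (6) over items with $\delta=c/2$ gives $c\,m(c)\le2WM(c/2)$. For good $c$, Lemma 10 then gives
$$c^2m(c)\le4cWV(8\kappa c)+\frac{8WD}{\eta^2}\le\tfrac12F(8\kappa c)+\tfrac12E\le\Phi(c).\tag{12}$$
For every $c$, inequality (9) with $q=2W$ gives
$$c^2m(c)\le2WF(c)+4WD\le3W\Phi(c).\tag{13}$$

The function $\Phi$ is Lipschitz and nonincreasing, and equals $E$ for $c\ge1$. It is locally constant where $\Phi>F$. Almost everywhere on the set $\{\Phi=F\}$ we have $\Phi'=F'$. Hence (12) implies $\Phi'=0$ at almost every good $c$, while (13) implies $-c\Phi'\le3W\Phi$ almost everywhere.

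By Lemma 9 and Markov's inequality, the values of $c$ that are not good have $dc/c$ measure at most $\eta^{-1}\log(3/\eta)\log_2(4en)$. Integrating $(\log\Phi)'$ gives
$$\Phi(c)\le E\exp\big(3W\eta^{-1}\log(3/\eta)\log_2(4en)\big)\qquad(c>0).$$
Since $\log(4en)=O(\log(2\kappa\log3K))$, this and (8) give $M(c)\le\Gamma D/c$ for a suitable absolute constant $C$.

Optimising $R\le cT+\Gamma D/c$ proves the first bound. The second follows from $R\le2M(\Delta_{\min}/2)$. $\square$

## Appendix B. Proof of Regret Upper Bounds

It remains to prove Lemma 3. For a displayed item, (1) gives $\bar\Delta_{t-1,j}-\bar\Delta_{tj}\le x_{tj}/\Lambda_{tj}$. Hence
$$b_{tj}\le(U_{tj}-\bar\theta_{t-1,j})_++x_{tj}/\Lambda_{tj}.\tag{14}$$
For a set of rounds $S$, put $X_j=\sum_{t\in S}x_{tj}$. For any nonnegative nonincreasing function $g$,
$$\sum_{t\in S}x_{tj}g(\Lambda_{tj})\le\int_0^{X_j}g,\qquad \sum_jX_j\le K|S|,\qquad\sum_j\alpha_jX_j\le W|S|.\tag{15}$$
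We write $\bar Y_{tj}=\Lambda_{tj}\bar\theta_{tj}$.

### B.1 Proof of Lemma 3 for PBUCB

Say that *coverage fails* in round $t$ if, before that round, some item has
$$|Y-\bar Y|>\sqrt{(1+\epsilon)N\log t/2}.$$
Put $z=1+\epsilon/2$. Apply the maximal Azuma–Hoeffding inequality to each item's successive displays, separately on each range $z^{i-1}\le N<z^i$. This shows that coverage fails in round $t$ with probability at most
$$2J\Big(1+\frac{\log t}{\log z}\Big)t^{-(1+\epsilon)/z}.\tag{16}$$
These probabilities sum to $O(J)$.

Call a round *exceptional* if coverage fails or if $x_{tj}>\Lambda_{t-1,j}$ for some $j$. The latter occurs at most $2+\log_2(1/\lambda_K)$ times per item, since each occurrence after the first doubles an exposure in $[\lambda_K,1)$. So the number $Q$ of exceptional rounds has $\mathbb EQ=O(J/\lambda_K)$.

In every other round the scores are optimistic. For displayed items, $N\le\Lambda_{t-1,j}/\lambda_K$ and $\Lambda_{t-1,j}\ge\Lambda_{tj}/2$. Also $x_{tj}\le\sqrt{\Lambda_{tj}}$. So (14) gives
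$$b_{tj}=O\Big(\sqrt{\log T/(\lambda_K\Lambda_{tj})}\Big).$$
By (15) and Cauchy–Schwarz,
$$\sum_{t\in S}B_t\le\sqrt{Q|S|}+O\Big(\sqrt{JK|S|\log T/\lambda_K}\Big).$$
Thus $D=O(Q+JK\log T/\lambda_K)$, as required. $\square$

### B.2 Proof of Lemma 3 for PBUCB-V

Freedman (1975) shows the following for a martingale starting at zero with increments bounded by one. The probability that it reaches $x$ while its predictable quadratic variation is at most $s$ is at most $\exp(-x^2/(2s+2x))$.

The variation of $Y-\bar Y$ is at most $\bar Y\le T$. Take $x=\sqrt{2sL}+2L$, and a union bound over $s\in\{1,\dots,T\}$, items and signs. On an event $\mathcal E$ of probability at least $1-1/(4T)$,
$$|Y-\bar Y|\le\sqrt{2\bar YL}+3L\quad\text{for all items and rounds}.$$
Put $d=|\sqrt Y-\sqrt{\bar Y}|$. Since $|Y-\bar Y|\ge d(d+\sqrt{\bar Y})/2$, we have $d\le3\sqrt L$ on $\mathcal E$.

Write $\bar\theta=\bar\theta_{t-1,j}$, $\Lambda=\Lambda_{t-1,j}$ and $\psi=\sqrt{\bar\theta L/\Lambda}+L/\Lambda$, with $\psi=\infty$ if $\Lambda=0$. On $\mathcal E$,
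$$\min\{1-\bar\theta,\psi\}\le U_{tj}-\bar\theta\le\min\{1,49\psi\}.\tag{17}$$
In particular, the scores are optimistic.

Use (14) and $\bar\theta\le\alpha_j$ when $\Lambda\ge L$, and use $b_{tj}\le1$ otherwise. For displayed items this gives
$$b_{tj}\le150\Big(\sqrt{\frac{\alpha_jL}{\Lambda_{tj}}}+\frac L{L+\Lambda_{tj}}\Big).$$
By (15) and concavity,
$$\sum_{t\in S}B_t=O\Big(\sqrt{WJL|S|}+JL\log\Big(1+\frac{K|S|}{JL}\Big)\Big).$$
Now $\log(1+Kz)\le\log K+\sqrt z$. The sum is also at most $|S|$, and
$$\min\{|S|,JL\log K\}\le\sqrt{|S|JL\log K}.$$
Hence $D=O((\kappa+\log K)JL)$ on $\mathcal E$. Off $\mathcal E$ we use $D\le T$. $\square$

## Appendix C. Proof of Regret Lower Bounds

The *score* of a list is $\sum_jx_j(\mathbf a)U_{tj}$. In this appendix $m$ and $n$ are integers describing the constructions.

### C.1 Proof of Proposition 6

Let $W=\rho/(1-\rho)$, $m=\lceil W\rceil$ and $K=m+1$, with all position biases equal to one. Since $W=\kappa\rho>\kappa\gamma$, we can choose $\xi\in(0,1)$ such that
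$$\sigma:=\frac{W-\xi}{1+\xi}-\kappa\gamma>0 .$$
Take two groups $A$ and $A^*$, each containing $m$ items of attractiveness $(W-\xi)/m$. The list $\mathbf a^*$ consists of $A^*$ and one item of attractiveness $\xi$.

Put $c_0=\xi/(2\kappa^2)$. For $1\le s\le\lfloor T/2\rfloor$, let $d_s$ be $c_0(s^\gamma-(s-1)^\gamma)$ rounded down to an integer power of $1+\xi$. By (2) and continuity, there is a filler item of attractiveness in $(0,\xi)$ which, together with $A$, forms a list $\mathbf b_s$ of regret exactly $d_s$. There are $O(\log T)$ distinct values of $d_s$, so $O(\log T)$ fillers suffice.

Allow only $\mathbf a^*$ in the first $\lceil T/2\rceil$ rounds. In the $s$th remaining round, allow $\mathbf a^*$ and $\mathbf b_s$.

Work on $\mathcal E$ for PBUCB-V. For PBUCB, work on the event that coverage never fails in the second half. Both events have probability tending to one, the latter by (16). Throughout the second half we then have $U_{tj}\ge\bar\theta_{t-1,j}$. The items of $\mathbf a^*$ appear in no other list and so carry no bias. Its score is therefore at most $\rho+O(\sqrt{\log T/T})$.

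The list $\mathbf b_1$ contains only unseen items, so its score is at least $K$ and it is selected. Suppose $\mathbf b_1,\dots,\mathbf b_{s-1}$ have been selected. Then every item of $A$ has
$$\bar\Delta\ge\frac{c_0(s-1)^{\gamma-1}}{1+\xi},\qquad\text{while}\qquad d_s\le c_0\gamma(s-1)^{\gamma-1}.$$
By (1) and (2), the score of $\mathbf b_s$ is at least
$$\rho-\kappa d_s+(W-\xi)\bar\Delta\ \ge\ \rho+\sigma c_0T^{\gamma-1}.$$
As $\gamma>1/2$, this exceeds the score of $\mathbf a^*$ for large $T$. By induction every $\mathbf b_s$ is selected, and $R\ge c_0\lfloor T/2\rfloor^\gamma/(1+\xi)$. $\square$

### C.2 Proof of Proposition 7

**Construction.** Let $\omega=10^{-9}$, and choose an integer $m$ with $(m/2)^\nu\ge1/\omega$. There are $m$ strong slots with position bias $1$, and $m$ weak slots with position bias $\lambda=2/m$. Let $n=1+\lceil\log T/\log(m/2)\rceil$.

Take groups $A_0,\dots,A_{n+1}$ of $m$ items each, where the items of $A_i$ have attractiveness $\alpha^{(i)}=1-\omega^{i+1}$. For $0\le i\le n$, list $i$ puts $A_{i+1}$ in the strong slots and $A_i$ in the weak slots. Only these lists are allowed.

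Let $p_i$ be the no-click probability of list $i$. For $1\le i\le n$,
$$d_i:=p_{i-1}-p_i=p_{i-1}p_i(m\omega+2)(1-\omega)\omega^i .$$
So list $n$ is optimal, $d_{i+1}\le\omega d_i$, and $d_n=\Omega(T^{-\nu})$. List $i\ge1$ has regret at most $2\omega d_i$.

**Scores.** Work on $\mathcal E$. In a given round, let $N_i$ be the number of previous plays of list $i$, with $N_{-1}=N_{n+1}=0$. Each item of $A_i$ has exposure $\Lambda_i=N_{i-1}+\lambda N_i$. For $1\le i\le n$, the values of $\bar\theta$ on $A_i$ and $A_{i+1}$ are respectively
$$\alpha^{(i)}\Big(p_i+\frac{N_{i-1}}{\Lambda_i}d_i\Big)\qquad\text{and}\qquad\alpha^{(i+1)}\Big(p_i-\frac{\lambda N_{i+1}}{\Lambda_{i+1}}d_{i+1}\Big),$$
where $d_{n+1}=0$. For an unseen group we use these expressions with $0/0=0$, and (17) remains valid. All these values lie in $[1/(4m),2/m]$.

Define the nonincreasing function
$$\phi(s)=\min\{m,\ \sqrt{mL/s}+mL/s\},\qquad\phi(0)=m .$$
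By (17), the sum of $U-\bar\theta$ over $A_i$ lies between $\phi(\Lambda_i)/2$ and $70\phi(\Lambda_i)$. Let $I_i$ be the score of list $i$ minus $\rho$. Using $\lambda\phi(\lambda s)\le\phi(s)$, we obtain
$$I_i\le2d_i+140\,\phi(N_i)\qquad(1\le i\le n),\tag{18}$$
$$I_i\ge d_i\Big(\frac{N_{i-1}}{\Lambda_i}-2\omega-2\omega\frac{N_{i+1}}{\Lambda_{i+1}}\Big)+\frac{\phi(\Lambda_{i+1})}2\qquad(1\le i<n).\tag{19}$$

**Slow progress.** Let $I=\max_lI_l$. For $1\le i<n$, let $\tau_i$ be the first round with $I\le d_i/8$, or $\infty$ if there is none. If a list $l>i$ is played before $\tau_i$, then $2d_l\le2\omega d_i<I/2$, so (18) gives
$$280\,\phi(N_l)\ge I>d_i/8.\tag{20}$$

We claim that, up to and including round $\tau_i$,
$$N_{i+1}\le10^8\Lambda',\qquad\text{where }\Lambda'=\max\{L,\Lambda_{i+1}\}.\tag{21}$$
First note that (19) and (21) together imply
$$I_i\ge d_i\Big(\frac{N_{i-1}}{\Lambda_i}-\frac14\Big)+\frac{\phi(\Lambda_{i+1})}4.\tag{22}$$
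For $\Lambda_{i+1}\ge L$ this holds because $2\omega(1+10^8)\le1/4$. For $\Lambda_{i+1}<L$ it holds because $\phi(\Lambda_{i+1})=m$ and $N_{i+1}/\Lambda_{i+1}\le m/2$.

Now (21) holds initially, and only a play of list $i+1$ could violate it. Suppose it holds when that list is played before $\tau_i$. By (22) and (20),
$$\phi(\Lambda')=\phi(\Lambda_{i+1})\le4I+d_i\le12I\le3360\,\phi(N_{i+1}).$$
For $s\ge\Lambda'\ge L$ we have $\phi(s)\le2\sqrt{\Lambda'/s}\,\phi(\Lambda')$. Hence $N_{i+1}\le6720^2\Lambda'$, and (21) survives the play. This proves the claim.

If $\tau_i\le T$, then (22) in round $\tau_i$ gives $N_{i-1}/\Lambda_i\le1/2$, that is,
$$N_i\ge(m/2)N_{i-1}.$$
In round $\tau_1$ we have $N_0\ge1$, since otherwise the unseen group $A_0$ gives $I_0\ge2-\rho>1$. The $\tau_i$ are nondecreasing, so by induction $N_i\ge(m/2)^i$ in round $\tau_i$.

As $(m/2)^{n-1}\ge T$, it follows that $\tau_{n-1}=\infty$. By (20), the optimal list is then played at most
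$$O(mL/d_{n-1}^2)=O(T^{2\nu}\log T)=o(T)$$
times. Every other round costs at least $d_n=\Omega(T^{-\nu})$. Since $P(\mathcal E)\ge3/4$, we conclude that $Reg(T)=\Omega(T^{1-\nu})$. $\square$
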